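\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Optimal Load Control with Nonconvex Costs on Lossless Fixed-Voltage AC Networks: A Size-Independent Curvature Bound and the Resulting Line Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work studies optimal load frequency control when regulation costs are nonconvex and line flows are nonlinear. The network is lossless with fixed voltage magnitudes. It has $m$ lines of susceptance at least $B$, and line angles are limited to $\gamma<\pi/2$. We first prove that the curvature of the power flow is at most $\kappa=\sin\gamma/(B\cos^2\gamma)$, whatever the size and topology of the network: between admissible operating points whose injections differ by $x$, the linearized flows err by at most $\kappa\|x\|_1^2/8$. We then take any dispatch that leaves $k$ loads inside nonconvex ranges of width at most $\Delta$. If every line has spare capacity
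\[
\Delta+4\Delta\sqrt{\ln(2m)\ln(1+k)}+\kappa k\Delta^2/4,
\]
a centralized deterministic descent moves all but one load out of these ranges. It preserves power balance and the AC line limits, does not raise the convexified cost, and takes polynomially many steps for fixed $\gamma$. Given any additional spare capacity, the nonlinear swing dynamics can follow the descent within the limits and settle at nominal frequency. Networks with $O(k^2)$ lines show that a margin of order $\Delta\log k+\kappa k\Delta^2$ is necessary, provided $\gamma\le\pi/4$ and both $\Delta$ and the margin are below fixed fractions of $B\sin\gamma$. The term linear in $k$ has no counterpart in the DC model.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Controllable loads can restore the frequency of a power system after a disturbance, and the operator would like them to do so at least cost without overloading any line. The theory of this task usually assumes convex costs and linear line flows. Declining block tariffs, activation fees and on-off devices violate the first assumption, and an AC network violates the second. In practice one solves a simplified problem and holds some line capacity in reserve. The question is how much reserve is needed, and how it grows with the system.

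In \cite{Zhao,Mallada}, load controllers are derived from primal-dual dynamics of a convex dispatch problem, with line limits included in \cite{Mallada}. Wang, Liu, Zhao, Ma and Wei \cite{Wang}, motivated by tiered prices, allow nonsmooth strictly convex costs. They prove convergence on the linearized network and test the controller on an AC model by simulation. An operator splitting scheme for nonsmooth costs is given in \cite{Splitting}. In \cite{Kasis}, on-off loads are steered to an $\epsilon$-optimal allocation.

The general tool for nonconvex costs is the Shapley--Folkman lemma \cite{Aubin,Bertsekas}. In \cite{Vujanic}, it leads to feasible solutions after the coupling constraints are tightened in proportion to their number or rank. Discrepancy theory gives much smaller rounding errors for a fixed matrix with bounded minors \cite{Matousek,Jiang}. These results need constraints that are additive over the loads, which flows in a meshed AC network are not. The error of linearization is bounded in \cite{Bolognani,Dvijotham,Jafarpour}, through norms of network matrices or a computation for the given network. Such norms can grow with the number of lines.

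This work takes the dispatch problem of \cite{Wang} and drops both convexity and linearity, keeping lossless lines, fixed voltage magnitudes and angle limits below $\pi/2$. The main step is an inequality for resistor networks (Lemma~\ref{lem:key}). It bounds the curvature of the AC power flow by a constant $\kappa$ that depends only on the angle limit and the smallest susceptance (Theorem~\ref{thm:curv}). From it we obtain a line margin that lets any dispatch be converted into one whose true cost exceeds the original convexified cost by at most the nonconvexity of a single load (Theorem~\ref{thm:main}). The margin has a logarithmic term and a term $\kappa k\Delta^2/4$. Both are necessary up to constants on networks with $O(k^2)$ lines, in the parameter range of Theorem~\ref{thm:lower}. The second term reflects a rectification effect: rounding errors of opposite signs, which cancel in the DC model, can push a loop flow in the same direction. For linear flows, the order of the logarithmic term can be deduced from \cite{Jiang}. To our knowledge, the curvature bound and the results for nonlinear flows are new.

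Section 2 gives the preliminaries and the model. Section 3 states the problem and designs the redispatch. Section 4 proves the curvature bound, the cost guarantee and convergence. Section 5 proves the lower bounds on two test systems, and Section 6 concludes.

\section{Problem Description}
\subsection{Preliminaries and notations}
\subsubsection{Notations}
The all-ones vector is $\one$, the $j$-th unit vector is $\one_j$, and $\|\cdot\|$ is the Euclidean norm. A vector $x$ is \emph{balanced} if $\one\T x=0$. Products and functions of vectors indexed by lines are taken entrywise. The eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\lambda_2\ge\cdots$.

\subsubsection{Preliminaries}
Let $f$ be bounded and lower semicontinuous on a compact interval, and let $\check f$ be its convex envelope. The set $\{f=\check f\}$ is closed and contains both endpoints. The components of its complement are called \emph{gaps}. The function $\check f$ is continuous, and it is affine on the closure of each gap.

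Consider a connected graph with incidence matrix $C$, whose column for line $e=(p,q)$ is $\one_p-\one_q$. For conductances $c>0$, put
\begin{equation}\label{eq:HQ}
L=C\diag(c)C\T,\qquad H=\diag(c)C\T L^\dagger,\qquad Q=\mathrm{Id}-HC .
\end{equation}
For balanced $x$, the electrical flow $Hx$ is the unique $F$ with $CF=x$ and $F/c\in\operatorname{range}C\T$. It runs from higher to lower potential and is therefore acyclic, so
\begin{equation}\label{eq:acyclic}
\|Hx\|_\infty\le\tfrac12\|x\|_1 .
\end{equation}
Row $e=(p,q)$ of $H$ is the vector $h=c_eL^\dagger(\one_p-\one_q)$. By the maximum principle and \eqref{eq:acyclic},
\begin{equation}\label{eq:row}
h_q\le h_j\le h_p\ \text{ for all } j,\qquad h_p-h_q=(HC)_{ee}\le1 .
\end{equation}
We have $Q_{ee}=1-(h_p-h_q)$ and $Q_{e\ell}=-(C\T h)_\ell$ for $\ell\ne e$. In particular $|Q_{e\ell}|\le 1$.

\subsection{Network model}
The network is a connected graph with bus set $\mathcal N$ and $m$ lines. Bus $j$ has angle $\theta_j$, frequency deviation $\omega_j$, constant injection $P_j^m$ and controllable load $P_j$. Write $\theta_e=(C\T\theta)_e$ for the angle across line $e$. The dynamics are
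\begin{subequations}\label{eq:swing}
\begin{align}
\dot\theta_j&=\omega_j,\\
M_j\dot\omega_j&=P_j^m-P_j-D_j\omega_j-(CF)_j,\\
F_e&=B_e\sin\theta_e .
\end{align}
\end{subequations}
Here $D_j>0$, while $M_j>0$ at generator buses and $M_j=0$ at load buses. The susceptances $B_e>0$ absorb the fixed voltage magnitudes. The model of \cite{Wang} is the linearization of \eqref{eq:swing}.

\section{Problem Formulation}
\subsection{Optimization problem}
We seek the cheapest equilibrium of \eqref{eq:swing} within the operating limits:
\begin{subequations}\label{eq:OLC}
\begin{align}
\min_{P,\theta,F}\quad&f(P)=\sum\nolimits_{j\in\mathcal N}f_j(P_j)\\
\text{s.t.}\quad&CF=P^m-P,\quad F_e=B_e\sin\theta_e,\quad|\theta_e|<\pi/2,\\
&\underline P_j\le P_j\le\overline P_j,\\
&\underline F_e\le F_e\le\overline F_e .\label{eq:limits}
\end{align}
\end{subequations}
A bus without controllable load has $\underline P_j=\overline P_j$.

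\begin{assumption}\label{as:cost}
Each $f_j$ is bounded and lower semicontinuous on $[\underline P_j,\overline P_j]$. Its gaps have length at most $\Delta>0$, and $f_j-\check f_j\le\Gamma$.
\end{assumption}

\begin{assumption}\label{as:line}
For some $B>0$ and $\gamma\in(0,\pi/2)$, every line satisfies $B_e\ge B$ and $|\underline F_e|,|\overline F_e|\le B_e\sin\gamma$.
\end{assumption}

We write
\begin{equation}
\kappa=\frac{\sin\gamma}{B\cos^2\gamma},\qquad \check f(P)=\sum\nolimits_j\check f_j(P_j).
\end{equation}
Load $j$ is \emph{undecided} if $P_j$ lies in a gap. A flow has \emph{slack} $\varrho$ if $\underline F_e+\varrho\le F_e\le\overline F_e-\varrho$ on every line.

\begin{remark}
Assumption~\ref{as:cost} covers tiered tariffs with rising or falling prices, and fixed activation fees. An on-off device is modeled by a cost that lies above the chord between its two states. It is then undecided exactly when it is neither on nor off. Several loads at one bus can be placed on auxiliary leaf buses.
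\end{remark}

It is convenient to define flows for all balanced injections. For $|u|\le B_e\sin\gamma$, let $g_e(u)=\arcsin(u/B_e)$. Then $|g_e''/g_e'|=|u|/(B_e^2-u^2)\le\kappa$. Continue $g_e''/g_e'$ to a continuous, compactly supported function bounded by $\kappa$. This extends $g_e$ to a $C^2$ bijection of $\mathbb R$ with
\begin{equation}\label{eq:g}
g_e'>0,\qquad|g_e''|\le\kappa g_e' .
\end{equation}
For balanced $\xi$, let $\mathcal F(\xi)$ minimize the strictly convex, coercive energy $\sum_e\int_0^{F_e}g_e$ subject to $CF=\xi$. Equivalently, $\mathcal F(\xi)$ is the unique solution of
\begin{equation}\label{eq:pf}
CF=\xi,\qquad g(F)\in\operatorname{range}C\T .
\end{equation}
By the implicit function theorem, $\mathcal F$ is $C^2$. A dispatch $P$ within the load limits is feasible for \eqref{eq:OLC} if and only if $P^m-P$ is balanced and $F(P):=\mathcal F(P^m-P)$ satisfies \eqref{eq:limits}. In that case $F(P)$ is its AC flow.

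\subsection{Redispatch design}
Let $P^0$ be any feasible dispatch, for instance a local or global solution of \eqref{eq:OLC} with cost $\check f$ and tightened limits. Let $\mathcal K$ be its set of undecided loads, and let $k=|\mathcal K|$. There is nothing to do if $k\le1$, so assume $k\ge2$. For $j\in\mathcal K$, let $(P_j^-,P_j^+)$ be the gap containing $P_j^0$, and let $s_j$ be the slope of $\check f_j$ on it. Only these loads will move, each within the closure of its gap. Define
\begin{subequations}\label{eq:V}
\begin{align}
W(P)&=\sum\nolimits_{j\in\mathcal K}(P_j-P_j^-)(P_j^+-P_j),\\
V_1(P)&=\frac1\beta\ln\sum\nolimits_e2\cosh\big(\beta(F_e(P)-F_e(P^0))\big),\\
V_2(P)&=4\beta\Delta^2\ln\big(1+4W(P)/\Delta^2\big)+\kappa W(P),
\end{align}
\end{subequations}
where $\beta=\frac1{2\Delta}\sqrt{\ln(2m)/\ln(1+k)}$, and let $V=V_1+V_2$. Let $U(P)$ be the set of undecided loads. Let $\mathcal D(P)$ be the space of balanced vectors $d$ supported on $U(P)$ with $\sum_js_jd_j=0$.

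Given a step length $\tau$, the redispatch starts from $P^0$ and runs as follows.
\begin{enumerate}
\item While $|U(P)|\ge3$, take a unit vector $d\in\mathcal D(P)$ that minimizes $d\T\nabla^2V(P)d$, with its sign chosen so that $\nabla V(P)\T d\le0$. Move along $d$ by $\tau$, stopping earlier if an undecided load reaches an end of its gap.
\item If two undecided loads remain, transfer power between them, in a direction that does not raise $\check f$, until one reaches an end of its gap.
\end{enumerate}

\begin{remark}
Rounding by descent on a smoothed maximum is used for linear constraints in \cite{Levy,Pesenti}. Here the Hessian of $V_1$ also contains second derivatives of the power flow. We will show that the term $\kappa W$ offsets them on every network.
\end{remark}

\section{Optimality and Convergence}
We bound the curvature of $\mathcal F$ first. We then analyze the redispatch, and finally the swing dynamics that follow it.

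\subsection{Curvature of the power flow}
The row sums $\sum_\ell|Q_{e\ell}|$ can be of order $m$. They become bounded when weighted by the square of an electrical flow.

\begin{lemma}\label{lem:key}
For all conductances $c>0$, every line $e$ and every balanced $x$,
\begin{equation}\label{eq:key}
\sum\nolimits_\ell|Q_{e\ell}|\,(Hx)_\ell^2\le\tfrac14\|x\|_1^2 .
\end{equation}
\end{lemma}

\begin{proof}
The square root of the left side is a seminorm in $x$. Every balanced $x$ is a nonnegative combination of vectors $\one_a-\one_b$ with total weight $\|x\|_1/2$. It therefore suffices to take $x=\one_a-\one_b$. Put $v=L^\dagger x$ and $I=Hx$, so that $v_b\le v_j\le v_a$ for all $j$. Let $e=(p,q)$, let $h$ be row $e$ of $H$, and put $\alpha=h_p-h_q$. We first prove
\begin{equation}\label{eq:star}
\sum\nolimits_\ell I_\ell^2\,|(C\T h)_\ell|\le\alpha/2+|I_e| .
\end{equation}

1) \emph{Level sets.} For a line $\ell$ with $I_\ell\ne0$, let $\ell^+$ and $\ell^-$ be its ends with the higher and lower value of $v$. Put
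\[
i_\ell=|I_\ell|,\qquad w_\ell=c_\ell(h_{\ell^-}-h_{\ell^+}).
\]
The \emph{height} of $\ell$ is the affine function $y_\ell(t)$ with $y_\ell(v_{\ell^\pm})=h_{\ell^\pm}$. Its slope is $-w_\ell/i_\ell$. We say that $\ell$ \emph{crosses} $t$ if $v_{\ell^-}<t<v_{\ell^+}$. This interval has length $i_\ell/c_\ell$, so the left side of \eqref{eq:star} equals
\begin{equation}\label{eq:coarea}
\int_{v_b}^{v_a}\ \sum_{\ell\text{ crosses }t}i_\ell|w_\ell|\,dt .
\end{equation}
If $t\in(v_b,v_a)$ is not a bus potential, the currents $i_\ell$ of the crossing lines sum to one. Summing over pairs of crossing lines, define
\[
G(t)=\frac12\sum_{\ell,\ell'}i_\ell i_{\ell'}|y_\ell(t)-y_{\ell'}(t)|
=\int_{h_q}^{h_p}\psi_t(y)\big(1-\psi_t(y)\big)\,dy ,
\]
where $\psi_t(y)$ is the total current of the crossing lines of height below $y$. Thus $0\le G\le\alpha/4$. At a bus $j\notin\{a,b\}$, the entering and leaving lines carry the same total current, and all have height $h_j$ at $t=v_j$. Hence $G$ extends to a continuous, piecewise affine function on $(v_b,v_a)$.

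2) \emph{A sign property.} Fix $t\in(v_q,v_a)$. Exclude the finitely many values that are bus potentials or at which two distinct height functions meet. Number the crossing lines $1,\dots,N$ by increasing height, and put
\[
S_0=0,\qquad S_r=-(w_1+\dots+w_r).
\]
We claim that every $S_r$ is nonnegative.

For real $y$, let $A=\{j:v_j>t,\ h_j<y\}$. Since $Lh=c_e(\one_p-\one_q)$ and $q\notin A$,
\[
0\le\sum_{j\in A}(Lh)_j=\sum_{\ell\text{ joins }j\in A\text{ to }j'\notin A}c_\ell(h_j-h_{j'}).
\]
A term with $v_{j'}>t$ has $h_{j'}\ge y$ and is negative. The other terms are the numbers $-w_\ell$ for the crossing lines with $\ell^+\in A$. So $w_\ell$ sums to at most zero over these lines. A crossing line with $\ell^+\in A$ and $y_\ell(t)\ge y$ has $w_\ell>0$. A crossing line with $\ell^+\notin A$ and $y_\ell(t)<y$ has $w_\ell<0$. Removing the former from the sum and adding the latter gives
\[
\sum_{\ell\text{ crosses }t,\ y_\ell(t)<y}w_\ell\le0 .
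\]
This proves $S_r\ge0$ whenever $r$ ends a group of equal heights. Within such a group the slopes agree, so the $w_\ell$ have a common sign and $S_r$ is monotone. The claim follows. Summing $Lh$ over $\{j:v_j>t\}$ also shows that $S_N=c_e$ if $t<v_p$, and $S_N=0$ otherwise.

3) \emph{Integration.} Near $t$ we have $G=\sum_{r<r'}i_ri_{r'}(y_{r'}-y_r)$. Therefore
\begin{align*}
-G'(t)&=\sum_{r<r'}(i_rw_{r'}-i_{r'}w_r)
=\sum_ri_r(S_r+S_{r-1})-S_N\\
&\ge\sum_ri_r|w_r|-S_N ,
\end{align*}
because $|w_r|=|S_r-S_{r-1}|\le S_r+S_{r-1}$. Since $I_e=c_e(v_p-v_q)$, the part of \eqref{eq:coarea} over $(v_q,v_a)$ is at most $\alpha/4+\max(I_e,0)$. Exchanging $a$ and $b$ replaces $v$ by $-v$, and bounds the part over $(v_b,v_q)$ by $\alpha/4+\max(-I_e,0)$. This proves \eqref{eq:star}.

4) \emph{Conclusion.} Put $z=|I_e|=|h_a-h_b|$. By \eqref{eq:row}, $z\le\alpha\le1$. The left sides of \eqref{eq:key} and \eqref{eq:star} differ only in the coefficient of $I_e^2$, which is $1-\alpha$ in the first and $\alpha$ in the second. So the left side of \eqref{eq:key} is at most
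\[
\alpha/2+z+(1-2\alpha)z^2 .
\]
This is affine in $\alpha\in[z,1]$. At $\alpha=1$ it is at most $3/4$. At $\alpha=z$ it equals $(\frac32z-z^3)+(z^2-z^3)\le\frac1{\sqrt2}+\frac4{27}<1$.
\end{proof}

The function $G$ is a pairwise interaction potential. Related potentials appear in the study of conservation laws \cite{Glimm} and regular branching programs \cite{Braverman}.

\begin{theorem}\label{thm:curv}
Suppose Assumption~\ref{as:line} holds, and let $\xi,x$ be balanced. Form $H$ and $Q$ with $c=1/g'(\mathcal F(\xi))$; this means $c_e=B_e\cos\theta_e$ when $\mathcal F(\xi)$ satisfies \eqref{eq:limits}. Then:
\begin{enumerate}
\item The derivatives of $t\mapsto\mathcal F(\xi+tx)$ at $t=0$ satisfy
\begin{equation}\label{eq:second}
F'=Hx,\qquad|F_e''|\le\kappa\sum\nolimits_\ell|Q_{e\ell}|(Hx)_\ell^2\le\tfrac\kappa4\|x\|_1^2 .
\end{equation}
\item We have $\|\mathcal F(\xi+x)-\mathcal F(\xi)\|_\infty\le\|x\|_1/2$, and
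\begin{equation}\label{eq:linerr}
\|\mathcal F(\xi+x)-\mathcal F(\xi)-Hx\|_\infty\le\tfrac\kappa8\|x\|_1^2 .
\end{equation}
\item If the linearized flow $\mathcal F(\xi)+Hx$ has slack $\kappa\|x\|_1^2/8$, then the injection $\xi+x$ has an AC power flow within the line limits.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Differentiating \eqref{eq:pf} gives $CF'=x$ and $g'F'\in\operatorname{range}C\T$, so $F'=Hx$. Put $\zeta=(g''/g')(F')^2$. A second differentiation gives $CF''=0$ and $g'(F''+\zeta)\in\operatorname{range}C\T$, where $g'$ multiplies the bracket. Thus $F''+\zeta$ is the electrical flow with injection $C\zeta$, which means $F''=-Q\zeta$. Now apply \eqref{eq:g} and Lemma~\ref{lem:key}.

2) The bounds \eqref{eq:acyclic} and \eqref{eq:second} hold at every point of the segment from $\xi$ to $\xi+x$. Integrate the first once and the second twice.

3) By \eqref{eq:linerr}, $\mathcal F(\xi+x)$ satisfies \eqref{eq:limits}, so it is an AC flow.
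\end{proof}

\subsection{Optimality}
Applying \eqref{eq:linerr} to a rounding of $k$ loads would give an error of order $\kappa k^2\Delta^2$. The redispatch saves a factor of order $k$ by choosing its direction anew at each operating point. We need one more linear estimate, which adapts the Cauchy--Binet argument of \cite{Matousek,Jiang}.

\begin{lemma}\label{lem:eig}
Fix conductances $c>0$, a bus $o$ and $N\ge2$ other buses. Let $\hat H$ have the columns $H(\one_j-\one_o)$ for these buses, and let $r=\lfloor N/2\rfloor$. For all line weights $\nu\ge0$,
\[
\lambda_r\big(\hat H\T\diag(\nu)\hat H\big)\le\frac{22\,\|\nu\|_1}{N+1}.
\]
\end{lemma}

\begin{proof}
Let $C_o$ be $C$ without row $o$, and let $L_o=C_o\diag(c)C_o\T$. Then $\hat H$ consists of columns of $H_o=\diag(c)C_o\T L_o^{-1}$, and $C_oH_o=\mathrm{Id}$. Take a set $E$ of lines and an equally large set $S$ of buses other than $o$. Form $C'$ from $C_o$ by replacing the rows in $S$ with the rows $\one_\ell\T$, $\ell\in E$. The $(E,S)$ minor of $H_o$ equals
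\[
\pm\det(C'H_o)=\pm\det\big(C'\diag(c)C_o\T\big)/\det L_o .
\]
Both $C'$ and $C_o$ are totally unimodular. By Cauchy--Binet, the denominator is the sum of $\prod_{\ell\in T}c_\ell$ over spanning trees $T$, and the numerator is the same sum with coefficients in $\{0,\pm1\}$. So all minors of $\hat H$ lie in $[-1,1]$.

The $r$-th elementary symmetric function of the eigenvalues is the sum of the principal minors of order $r$. A second use of Cauchy--Binet gives
\[
\lambda_r^r\le\binom Nr\sum_{|E|=r}\prod_{\ell\in E}\nu_\ell\le\binom Nr\frac{\|\nu\|_1^r}{r!}.
\]
Finally, use $\binom Nr\le4^r$, $r!\ge((r+1)/\mathrm e)^r$, $r+1\ge(N+1)/2$ and $8\mathrm e<22$.
\end{proof}

\begin{lemma}\label{lem:neg}
Suppose Assumptions~\ref{as:cost} and~\ref{as:line} hold. Let $P^m-P$ be balanced, with $P_j\in[P_j^-,P_j^+]$ for $j\in\mathcal K$ and $P_j=P_j^0$ otherwise. If $|U(P)|\ge3$, some unit vector $d\in\mathcal D(P)$ satisfies
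\[
d\T\nabla^2V(P)\,d\le-2\beta/|U(P)| .
\]
\end{lemma}

\begin{proof}
Write $U=U(P)$ and $N=|U|-1$, and fix $o\in U$. The balanced vectors supported on $U$ are $d=\sum_{j\in U\setminus\{o\}}u_j(\one_j-\one_o)$ with $u\in\mathbb R^N$, and $\|u\|\le\|d\|$. Form $\hat H$ and $Q$ at the current flow. Along $d$ we have $F'=-\hat Hu$.

Let $\pi$ be the probability vector on lines proportional to the summands in $V_1$. Differentiating $V_1$ twice and using \eqref{eq:second}, we get
\[
V_1''\le\beta\sum\nolimits_e\pi_e(F_e')^2+\sum\nolimits_e\pi_e|F_e''|\le u\T(\beta A_1+\kappa A_2)u ,
\]
where
\[
A_1=\hat H\T\diag(\pi)\hat H,\quad A_2=\hat H\T\diag(\nu)\hat H,\quad\nu_\ell=\sum\nolimits_e\pi_e|Q_{e\ell}| .
\]
Let $r=\lfloor N/2\rfloor$. Lemma~\ref{lem:eig} gives $\lambda_r(A_1)\le22/|U|$. By Lemma~\ref{lem:key}, each diagonal entry of the positive semidefinite matrix $A_2$ is at most one. Hence $\lambda_{N-r}(A_2)\le N/(N-r)\le2$. Weyl's inequality yields
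\[
\lambda_{N-1}(\beta A_1+\kappa A_2)\le22\beta/|U|+2\kappa .
\]
The span of the last two eigenvectors contains a nonzero $u$ with $\sum_js_jd_j=0$. Scale it so that $\|d\|=1$. Then $d\in\mathcal D(P)$ and $V_1''\le22\beta/|U|+2\kappa$.

Along $d$ we have $W''=-2$. The function $V_2$ is concave in $W$, and $4W/\Delta^2\le|U|$. Since $|U|\ge3$,
\[
V_2''\le-2\Big(\frac{16\beta}{1+|U|}+\kappa\Big)\le-\frac{24\beta}{|U|}-2\kappa .
\]
Adding the two bounds proves the lemma.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:cost} and~\ref{as:line} hold. Let $P^0$ be a feasible dispatch with $k\ge2$ undecided loads whose flow has slack
\begin{equation}\label{eq:margin}
\varrho=\Delta+4\Delta\sqrt{\ln(2m)\ln(1+k)}+\tfrac14\kappa k\Delta^2 .
\end{equation}
For a suitable step length $\tau$, the redispatch has the following properties.
\begin{enumerate}
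\item Both $\Delta/\tau$ and the number of steps are bounded by a universal polynomial in $m$ and $1/\cos\gamma$.
\item Every point $P$ of its path is feasible for \eqref{eq:OLC}, with $\|F(P)-F(P^0)\|_\infty\le\varrho$.
\item The final dispatch $P^*$ has at most one undecided load. It satisfies $\check f(P^*)\le\check f(P^0)$ and $f(P^*)\le\check f(P^0)+\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
From \eqref{eq:V}, the choice of $\beta$ and $W(P^0)\le k\Delta^2/4$,
\begin{equation}\label{eq:Vbounds}
V(P)\ge\|F(P)-F(P^0)\|_\infty,\qquad V(P^0)\le\varrho-\Delta .
\end{equation}

1) Choose the unit of power so that $\Delta=1$. The slack forces $B_e\sin\gamma\ge\varrho\ge1$ on every line. We also need $\kappa$ to be polynomially bounded. If $B<1$, run the redispatch with $B$ replaced by $1$. This is allowed by Assumption~\ref{as:line} and only lowers $\kappa$ and $\varrho$. So we may assume $\kappa\le\cos^{-2}\gamma$.

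Strictly inside the line limits, $g_e$ is the arcsine and $|g_e'''/g_e'|\le3\cos^{-4}\gamma$. A third differentiation of \eqref{eq:pf} gives
\[
F'''=-Q\Big(3\frac{g''}{g'}F'F''+\frac{g'''}{g'}(F')^3\Big).
\]
Along a unit vector $d\in\mathcal D(P)$, Theorem~\ref{thm:curv} gives $\|F'\|_\infty\le\sqrt k/2$ and $\|F''\|_\infty\le\kappa k/4$. Moreover $|Q_{e\ell}|\le1$ and $k\le m+1$, and $\beta^{\pm1}$ are polynomially bounded. For $i\le3$, the $i$-th derivative of $V_1$ with respect to $F$ has norm $O(\beta^{i-1})$ on $\ell_\infty$. In $V_2$ we have $|W'|\le\sqrt k$, and the argument of the logarithm is at least one. By the chain rule, $|V'''|\le K$ strictly inside the limits, where $K$ is a universal polynomial in $m$ and $1/\cos\gamma$. Set
\[
\tau=\min\{k^{-1/2},\ 2\beta/(kK)\}.
\]

Suppose a step starts at $P$ with $V(P)\le\varrho-1$. During the step each flow changes by at most $1/2$, so by \eqref{eq:Vbounds} it stays strictly inside its limits. Lemma~\ref{lem:neg} and Taylor's formula then give, throughout the step,
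\begin{equation}\label{eq:descent}
V(P+td)\le V(P)-\frac{\beta t^2}k+\frac{Kt^3}6\le V(P)-\frac{2\beta t^2}{3k}.
\end{equation}
By induction this holds for all steps of the first stage. A load that has reached an end of its gap never moves again, so at most $k$ steps are cut short. Since $V\ge0$, there are at most $3k\varrho/(2\beta\tau^2)$ full steps.

2) By \eqref{eq:Vbounds} and \eqref{eq:descent}, flows stay within $\varrho-\Delta$ of $F(P^0)$ during the first stage. The last transfer has size at most $\Delta$, so by Theorem~\ref{thm:curv} it changes each flow by at most $\Delta$. Power balance and the load limits hold by construction.

3) The first stage keeps $\check f$ constant, and the second does not raise it. At the end, $f_j=\check f_j$ for all loads but at most one.
\end{proof}

Each step uses one power flow solution and one eigenvector computation. The step count treats these as exact.

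\begin{remark}[Global optimality]
Let $J(\varrho)$ and $\check J(\varrho)$ be the optimal values of \eqref{eq:OLC} with costs $f$ and $\check f$ when slack $\varrho$ is required. Take $k$ in \eqref{eq:margin} to be the number of loads with nonconvex costs. Then Theorem~\ref{thm:main} gives
\[
\check J(0)\le J(0)\le\check J(\varrho)+\Gamma .
\]
The problem defining $\check J$ still has nonconvex flow equations. Theorem~\ref{thm:curv} removes them at a further price. Linearize at a pre-disturbance state within the limits, and suppose every balanced change of injection allowed by the load limits satisfies $\kappa\|x\|_1^2/8\le\eta$. Minimize $\check f$ with linearized flows and slack $\varrho+\eta$. This is a convex problem with the constraints used in \cite{Wang}. By \eqref{eq:linerr}, its feasible set contains all dispatches with AC slack $\varrho+2\eta$, and its solution has AC slack $\varrho$. Whenever $J(\varrho+2\eta)$ is finite, the redispatch therefore returns an AC feasible point of true cost at most $J(\varrho+2\eta)+\Gamma$.
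\end{remark}

\begin{remark}[Localized prices]
For $\ell\ne e$, the number $|Q_{e\ell}|$ is the price difference across line $\ell$ caused by a unit congestion price on line $e$. The simulations in \cite{Wang} show such differences concentrated near the congested line; see \cite{Schild} for localization on average. Suppose $\sum_\ell|Q_{e\ell}|\le\Lambda$ for all lines and all feasible flows. Then the last term of \eqref{eq:margin} can be replaced by $4\kappa\Lambda\Delta^2\ln(1+k)$. To see this, take $V_2=4(\beta+\kappa\Lambda)\Delta^2\ln(1+4W/\Delta^2)$. In the proof of Lemma~\ref{lem:neg}, apply Lemma~\ref{lem:eig} to the weights $\beta\pi+\kappa\nu$, whose sum is at most $\beta+\kappa\Lambda$.
\end{remark}

\subsection{Convergence}
The next result shows that the redispatch can be carried out on the running system. It requires loads to take intermediate values during the transition, as \eqref{eq:OLC} permits.

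\begin{theorem}
In the setting of Theorem~\ref{thm:main}, suppose $F(P^0)$ has slack greater than $\varrho$, and let \eqref{eq:swing} start at the equilibrium of $P^0$. For every $\epsilon>0$, there is a piecewise constant load schedule from $P^0$ to $P^*$, with finitely many changes, such that:
\begin{enumerate}
\item The load limits, the line limits and $\|\omega(t)\|_\infty\le\epsilon$ hold for all $t\ge0$.
\item As $t\to\infty$, we have $\omega(t)\to0$ and $F(t)\to F(P^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the state $z$ consist of $C\T\theta$ and the generator frequencies. For $P$ on the redispatch path, the equilibrium $z(P)$ is continuous in $P$ and lies strictly inside the line limits. Consider the classical energy function \cite{Bergen}
\[
E_P(z)=\frac12\sum_jM_j\omega_j^2+\sum_eB_e\int_{\theta_e(P)}^{\theta_e}\big(\sin u-\sin\theta_e(P)\big)\,du .
\]
While the load equals $P$, we have $\dot E_P=-\sum_jD_j\omega_j^2$. Since $|\theta_e(P)|\le\gamma$, there are $\delta_0,c_1,c_2>0$, independent of $P$, such that
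\[
c_1\|z-z(P)\|^2\le E_P(z)\le c_2\|z-z(P)\|^2\quad\text{if }\|z-z(P)\|\le\delta_0 .
\]
For small $\delta$, a solution that starts within $2\delta$ of $z(P)$ thus stays within $2\delta\sqrt{c_2/c_1}$ of it. At load buses, $\omega_j=-(C(F-F(P)))_j/D_j$. The path is compact, so one choice of $\delta$ ensures 1) for all these solutions. If $\omega\equiv0$, then $CF=P^m-P$, and uniqueness in \eqref{eq:pf} gives $z=z(P)$. By LaSalle's principle, these solutions converge to $z(P)$.

Choose finitely many points along the path, from $P^0$ to $P^*$, whose consecutive equilibria are within $\delta$ of each other. Apply each point until the state is within $\delta$ of its equilibrium, then switch to the next. Holding $P^*$ at the end gives 2).
\end{proof}

\section{Case studies}
We now show, by exact analysis of two test systems, that neither growing term in \eqref{eq:margin} can be removed.

\subsection{Test systems}
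Each system has $k$ controllable loads with the two-tier declining tariff
\begin{equation}\label{eq:tariff}
f_j(P_j)=\Gamma\big(1-2|P_j|/\Delta\big),\qquad|P_j|\le\Delta/2 .
\end{equation}
All other buses have $P_j=0$ and no cost. Thus $\check f=0$, and we take $P^0=0$. In this section $\varrho$ is a free parameter. Line limits are $\pm B_e\sin\gamma$ unless stated otherwise.

\emph{System I.} Put $\sigma=\frac12\sin\gamma$. Two hubs $p,q$ are joined by a line $e$ with susceptance $B$, base flow zero and limits $\pm\varrho$. They are also joined by $k$ disjoint corridors. Each corridor has $6k$ sections in series, with one controllable load at its midpoint. A section consists of two lines in series, with susceptances $B$ and $2B$ and base flows $\sigma B$ and $-2\sigma B$ in the direction from $p$ to $q$. The two base angles of a section cancel. Hence the base flows form an AC power flow, and we define $P^m$ to be their injections. There are $12k^2+1$ lines.

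\emph{System II.} We use the following theorem of Newman and Nikolov \cite[Theorem 1]{Newman}. For $k=3^r$, there are three permutations of $\{1,\dots,k\}$ such that, for every $\chi\in\{\pm1\}^k$, some prefix of one of them has $|\sum\chi_j|\ge r/3+1$. Build three paths of $k$ buses each, using lines with susceptance $6k^4B$ and limits $\pm\varrho$. Join load $j$ to each path by a feeder of susceptance $B$, at the position of $j$ in the corresponding permutation. Set $P^m=0$. There are $6k-3$ lines.

\subsection{Results}
\begin{theorem}\label{thm:lower}
Let $0<\gamma\le\pi/4$, $0<\Delta\le\frac14B\sin\gamma$ and $0<\varrho\le\frac12B\sin\gamma$. In both systems, $F(P^0)$ has slack $\varrho$ and $\check f(P^0)=0$. Moreover:
\begin{enumerate}
\item If $\varrho\le\kappa k\Delta^2/2560$, every feasible dispatch of System I has $f(P)\ge k\Gamma/2$.
\item If $k=3^r$ and $\varrho\le r\Delta/36$, every feasible dispatch of System II has $f(P)\ge r\Gamma/6$.
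\end{enumerate}
\end{theorem}

\begin{proof}
The slack is immediate from the constructions. Choose the unit of power so that $B=1$.

1) We have $\sigma\le1/\sqrt8$, $\Delta\le\sigma/2$, $\varrho\le\sigma$ and $\kappa\le4\sigma$. If the flow through a section changes by $x$, the angle across the section is
\[
\phi(x)=\arcsin(\sigma+x)-\arcsin(\sigma-x/2).
\]
Here $\phi(0)=0$, $\phi'\ge3/2$ and $\phi'(0)\le1.61$. The second derivative of $\arcsin u$ is $u(1-u^2)^{-3/2}$. It is at least $u$ for $u\ge0$, and at most $4u/3$ for $0\le u\le0.4$. For $|x|\le\sigma/4$ this gives $\phi''(x)\ge\frac34\sigma-\frac14\cdot\frac43\cdot\frac98\sigma=\frac38\sigma$. Hence
\begin{equation}\label{eq:convex}
\phi(x)\ge\phi'(0)x+\tfrac3{16}\sigma x^2,\qquad|x|\le\sigma/4 .
\end{equation}

Take a feasible $P$. Let $x_j$ and $x_j'=x_j-P_j$ be the flow changes in the two halves of corridor $j$. Kirchhoff's laws give
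\begin{equation}\label{eq:kirch}
3k\big(\phi(x_j)+\phi(x_j')\big)=\theta_e,\qquad\sum\nolimits_jx_j=\sum\nolimits_jx_j'=-F_e .
\end{equation}
Also $|F_e|\le\varrho$, so $|\theta_e|\le1.1\varrho$. If $x_j$ and $x_j'$ have opposite signs, both are at most $|P_j|\le\sigma/4$ in magnitude. Otherwise \eqref{eq:kirch} and $\phi'\ge3/2$ bound both by $1.1\varrho/(4.5k)\le\sigma/4$. So \eqref{eq:convex} applies. Summing it over all half corridors and using $x_j^2+x_j'^2\ge P_j^2/2$, we obtain
\[
\tfrac3{32}\sigma\sum\nolimits_jP_j^2\le\theta_e/3+2\phi'(0)F_e\le3.6\varrho .
\]
Thus $\sum_jP_j^2\le40\varrho/\sigma\le k\Delta^2/16$. By Cauchy--Schwarz, $\sum_j|P_j|\le k\Delta/4$, and \eqref{eq:tariff} gives $f(P)\ge k\Gamma/2$.

2) Take a feasible $P$ with flow $F$. Let $F^\circ$ be the flow with the same injections in which each feeder of load $j$ carries $P_j/3$. It exists because $\sum_jP_j=0$. On a path line, $F^\circ$ is, up to sign, one third of a prefix sum of $P$, so it is at most $k\Delta/6$ in magnitude.

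Let $\mathcal E_\ell(u)=\int_0^u\arcsin(t/B_\ell)\,dt$ for $|u|\le B_\ell$. Then $\mathcal E_\ell''\ge1/B_\ell$ and $0\le\mathcal E_\ell(u)\le u^2/B_\ell$. The AC flow $F$ minimizes $\sum_\ell\mathcal E_\ell$ for its injections. Let $\varepsilon$ be the restriction of $F-F^\circ$ to the feeders. Its three entries at each load sum to zero, so the linear term vanishes when the feeder energy is expanded about $F^\circ$. Comparing the energies of $F$ and $F^\circ$ gives
\[
\tfrac12\|\varepsilon\|^2\le3k\,\frac{(k\Delta/6)^2}{6k^4}=\frac{\Delta^2}{72k}.
\]
On each path line, $F$ and $F^\circ$ therefore differ by at most $\sqrt k\,\|\varepsilon\|\le\Delta/6$. So every prefix sum of $P$ is at most $3\varrho+\Delta/2$ in magnitude.

Choose signs $\chi_j$ with $\chi_jP_j\ge0$. By \eqref{eq:tariff}, $\sum_j|P_j-\chi_j\Delta/2|=\Delta f(P)/(2\Gamma)$. The theorem of Newman and Nikolov now gives
\[
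\frac\Delta2\Big(\frac r3+1\Big)\le3\varrho+\frac\Delta2+\frac{\Delta f(P)}{2\Gamma}.
\]
Hence $f(P)\ge\Gamma(r/3-6\varrho/\Delta)\ge r\Gamma/6$.
\end{proof}

For $k=3^r$ with $r\ge7$, both lower bounds exceed $\Gamma$. Both systems have $\ln m=O(\ln k)$. In the parameter range of Theorem~\ref{thm:lower}, the margin \eqref{eq:margin} is thus optimal up to an absolute constant over networks with $O(k^2)$ lines.

System I also shows what linearization misses. In its linearized model, no balanced change of the loads affects line $e$. For even $k$, setting half of the loads to $\Delta/2$ and half to $-\Delta/2$ then appears feasible and costs nothing. In the AC model, a deviation of either sign diverts power onto line $e$. That single line forces a cost gap proportional to $k$, whereas the Shapley--Folkman bound for one linear line limit does not depend on $k$.

\section{Conclusion}
For lossless networks with fixed voltage magnitudes and angle limits below $\pi/2$, the curvature of the power flow is bounded independently of size and topology. This gives a uniform error bound for the linearized model used in load frequency control. It also gives an explicit line margin under which nonconvex costs add at most the nonconvexity of one load to the convexified cost. The margin has a logarithmic term and a rectification term, and the test systems show that both are needed. The redispatch is centralized, and we do not know whether the dependence on $m$ can be removed when $m$ is superpolynomial in $k$. Losses and variable voltage magnitudes are not covered.

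\end{document}
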